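# Horseshoe traps and the Lyapunov gap in cooperative stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let
$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1})$$
be a stochastic approximation process in $\mathbb R^m$ with bounded martingale noise and a $C^2$ cooperative, irreducible, dissipative mean field. Benaïm (2000) proved that it almost surely approaches the equilibria or escapes to infinity. He assumed uniformly non-degenerate noise and a gap $(1+\alpha)\lambda_2<\lambda_1$ between Lyapunov exponents, with $\alpha>1/2$, and conjectured that the gap is superfluous. We show that $\alpha\in[0,1)$ measures how degenerate the noise may become. Suppose its conditional covariance is at least $c\gamma_n^\kappa$. If $\kappa\le\alpha$, the steps are non-increasing and $\sum\gamma_n^{1+\kappa/2}=\infty$, Benaïm's conclusion persists under his standing hypotheses. If $\kappa>\alpha$ and $m\ge4$, it fails for a $C^2$-open set of fields with that gap: a suitable adapted noise holds the process near a repelling horseshoe for ever. For $m\ge4$ and steps $(n+n_0)^{-a}$ with $0<a\le2/(2+\alpha)$, the critical exponent is therefore exactly $\kappa=\alpha$.

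AMS classification scheme numbers: 62L20, 37C65, 37D10

## 1. Introduction

This paper concerns the recursion
$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\qquad n\ge0,\tag{1}$$
in $\mathbb R^m$, $m\ge2$, adapted to a filtration $\{\mathcal F_n\}$. Our standing assumptions are those of Benaïm (2000), with monotone step sizes.

**Hypothesis 1.1.** *The vector field $F$ is $C^2$. At every point $DF$ is irreducible with non-negative off-diagonal entries. The flow $\Phi$ of $F$ has a compact global attractor $\Lambda$.*

**Hypothesis 1.2.**

*(a) For some $\delta>0$, $F$ is almost surely bounded and Lipschitz on the $\delta$-neighbourhood of $\{x_n:n\ge0\}$.*

*(b) The $\gamma_n$ are deterministic, positive and non-increasing, $\sum\gamma_n=\infty$, and $\sum e^{-c/\gamma_n}<\infty$ for all $c>0$.*

*(c) The $U_n$ are uniformly bounded and $E(U_{n+1}|\mathcal F_n)=0$.*

Theorem 2.1 of Benaïm (2000) gives almost sure convergence towards the equilibria under two further conditions. The noise must be uniformly non-degenerate, and the two top Lyapunov exponents must satisfy $(1+\alpha)\lambda_2<\lambda_1$, uniformly, for some $\alpha>1/2$. Conjecture 2.3 of that paper proposes that the second condition can be dropped.

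The gap condition makes certain repelling hypersurfaces $C^{1+\alpha}$. Regularity with $\alpha>1/2$ is assumed in the non-convergence theorems for repelling sets of Benaïm (1999), Tarrès (2000) and Raimond and Tarrès (2023), which extend work of Pemantle (1990) on equilibria. Benaïm and Faure (2012) removed it for $\gamma_n=1/n$ when the noise covariance is a continuous positive definite function of $x_n$. In these results the lower and upper bounds on the noise have the same order. In another direction, Qiu *et al* (2026) dispense with excitation near unstable zeros, under pathwise assumptions on the update maps and for almost every starting point.

We ask how far the two conditions can be relaxed together. For example, suppose that the noise of an algorithm is known only to satisfy hypothesis 1.2(c), and that we add an independent isotropic perturbation of variance $\gamma_n^\kappa$. How large may $\kappa$ be?

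For $m\ge4$ and slowly decreasing power-law steps, the worst-case answer is the exponent $\alpha<1$ of the gap condition. The main work is an example showing that no larger value will do. The trap in this example is a horseshoe and contains no equilibrium. It survives $C^2$ perturbations of the field.

Section 2 states the results. Section 3 proves them, except for the construction of one vector field, which is given in section 4.

## 2. Statement of the main results

Write $\mathcal E$ for the zeros of $F$, and $\mathcal E_{lu}$ for those at which $DF$ has an eigenvalue with positive real part. An *ordered arc* is a point, or a compact $C^1$ arc whose tangent vectors have positive entries. The set of limit points of $\{x_n\}$ is $L(\{x_n\})$. The conclusion of Benaïm's theorem is the following property.

**(C)** *Almost surely, either $\|x_n\|\to\infty$ or $L(\{x_n\})$ is an ordered arc in $\mathcal E\setminus\mathcal E_{lu}$. The arc is a point when $F$ is real analytic.*

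Let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the Lyapunov exponents of an ergodic probability measure $\mu$ of $\Phi$. The *gap condition* with exponent $\alpha\ge0$ is
$$\sup_\mu\,\{(1+\alpha)\lambda_2(\mu)-\lambda_1(\mu)\}<0.\tag{$G_\alpha$}$$
Condition $(G_0)$ follows from hypothesis 1.1, by exponential separation for products of positive matrices (Ruelle 1979).

For $\kappa\ge0$, call (1) *$\kappa$-excited* if there are $c>0$ and a neighbourhood of $\Lambda$ such that, whenever $x_n$ lies in that neighbourhood,
$$E(\langle U_{n+1},v\rangle^2|\mathcal F_n)\ge c\,\gamma_{n+1}^{\kappa}\|v\|^2\qquad\text{for all }v\in\mathbb R^m.\tag{2}$$
Since the noise is bounded and centred, the case $\kappa=0$ is equivalent to Benaïm's non-degeneracy at $\Lambda$.

### Convergence with probability one

**Theorem 2.1.** *Assume hypotheses 1.1 and 1.2, and let $0\le\kappa\le\alpha<1$. Suppose that $(G_\alpha)$ holds, that (1) is $\kappa$-excited and that $\sum_n\gamma_n^{1+\kappa/2}=\infty$. Then (C) holds.*

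### Non-convergence with positive probability

Here
$$\gamma_n=(n+n_0)^{-a},\qquad0<a\le1,\quad n_0\in\mathbb N.\tag{3}$$
We write $\|\cdot\|_{C^2}$ for the uniform $C^2$ norm on $\mathbb R^m$.

**Theorem 2.2.** *Let $m\ge4$, $0\le\alpha<1$ and $\kappa>\alpha$. There is a $C^\infty$ field $F_*$ on $\mathbb R^m$ such that every $C^2$ field $F$ with $\|F-F_*\|_{C^2}$ small enough has the following properties.*

*(a) $F$ satisfies hypothesis 1.1 and $(G_\alpha)$. Hypothesis 1.2(a) holds for every bounded noise.*

*(b) There are a point $x_0$ and a compact set $H$ disjoint from $\mathcal E$ with the following property. For the steps (3), with any $a\in(0,1]$ and all large $n_0$, there is a martingale difference noise with $\|U_n\|\le1+\sqrt m$ which satisfies (2) everywhere with $c=1$, and for which*
$$P(L(\{x_n\})\text{ is a non-empty subset of }H)\to1\qquad\text{as }n_0\to\infty.$$

*Some of these fields $F$ are real analytic.*

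**Corollary 2.3.** *Fix $m\ge4$, $0\le\alpha<1$, $0<a\le2/(2+\alpha)$ and $\kappa\ge0$. Consider all $\kappa$-excited processes with steps (3), $n_0$ arbitrary, that satisfy hypotheses 1.1 and 1.2 and $(G_\alpha)$. Property (C) holds for all of them if and only if $\kappa\le\alpha$.*

**Proof.** If $\kappa\le\alpha$, then $a(1+\kappa/2)\le1$ and theorem 2.1 applies. Otherwise use theorem 2.2. □

**Remark 2.4.** Take $\alpha=0$. Theorem 2.1 then gives Benaïm's conjecture for non-increasing steps. Theorem 2.2 shows that the conjecture has no polynomial margin: for $m\ge4$ it is false for $\kappa$-excited processes, however small $\kappa>0$ is.

**Remark 2.5.** The noise in theorem 2.2 depends on the past, as hypothesis 1.2 allows. We do not determine the critical exponent for $m\le3$ or for $a>2/(2+\alpha)$.

## 3. Proof of the results

Both proofs compare two lengths. The recurrent sets to be excluded lie in repelling hypersurfaces of class $C^{1+\rho}$. In one unit of time the noise can move the process by about $r=\sqrt{\gamma_n}$, but (2) guarantees only a displacement of order $r^{1+\kappa}$. At scale $r$ the hypersurface departs from a hyperplane by $O(r^{1+\rho})$.

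If $\kappa<\rho$, we can smooth the hypersurface at scale $r$ at negligible cost. In the example the departure is much larger than $r^{1+\kappa}$. A point that has been knocked off the hypersurface is then still a barycentre of nearby points on it, and a martingale can take it back.

Throughout, $c$ and $C$ are positive deterministic constants whose values may change, and $B_r(x)$ is an open ball.

### Background and preliminary results

The next statement collects theorems 3.1 and 3.3, proposition 3.2 and the first part of the proof of theorem 2.1 in Benaïm (2000); see also Benaïm and Faure (2012, theorem 4.2). It rests on Hirsch (1988, 1999), Jiang (1991), Tereščák (1996) and Benaïm (1997), and it does not require $\rho>1/2$.

**Proposition 3.1.** *Assume hypotheses 1.1 and 1.2 and $(G_\rho)$, with $0<\rho<1$. There is a countable family $\mathcal K$ of compact invariant subsets of $\Lambda$ with the following properties.*

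*(a) Almost surely, either one of the alternatives in (C) holds, or $\operatorname{dist}(x_n,K)\to0$ for some $K\in\mathcal K$.*

*(b) Each $K\in\mathcal K$ lies in an invariant hypersurface $S$. This is the graph of a locally $C^{1+\rho}$ function over the hyperplane orthogonal to a unit vector $e$.*

*(c) Along $K$ there is a continuous invariant line field, transverse to $S$, which $D\Phi_t$ expands at a uniform exponential rate.*

We first build a smooth substitute for the signed distance to $S$.

**Lemma 3.2.** *Let $K\in\mathcal K$. There are $\lambda>0$, an open set $O\supset K$ and, for small $r>0$, $C^2$ functions $Z_r$ and continuous functions $A_r$ such that, uniformly on $O$,*
$$|Z_r|\le C,\quad c\le\|\nabla Z_r\|\le C,\quad\|D^2Z_r\|\le Cr^{\rho-1},\quad|\partial_rZ_r|\le Cr^\rho,\tag{4}$$
$$\langle\nabla Z_r,F\rangle=A_rZ_r+O(r^{1+\rho}),\qquad\lambda\le A_r\le C.\tag{5}$$

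**Proof.** Define $\zeta(x)$ by $\bar x=x-\zeta(x)e\in S$. Then $\zeta$ is locally $C^{1+\rho}$, $\langle\nabla\zeta,e\rangle=1$ and $\nabla\zeta(x)=\nabla\zeta(\bar x)$. Since $F(\bar x)$ is tangent to $S$,
$$\langle\nabla\zeta,F\rangle=A\zeta,\qquad A(x)=\int_0^1\langle\nabla\zeta(x),DF(\bar x+t\zeta(x)e)e\rangle\,dt.$$
The function $A$ is locally $\rho$-Hölder, and $\zeta(\Phi_tx)=\zeta(x)\exp\int_0^tA(\Phi_sx)\,ds$.

Differentiate this last identity at $x\in K$ along the expanded line. Only continuity of $A$ is needed, because $\zeta(x)=0$. We obtain $T,\lambda>0$ such that $T^{-1}\int_0^TA(\Phi_tx)\,dt\ge4\lambda$ on $K$.

Take a smooth $\tilde A$ with $|\tilde A-A|\le\lambda$ on $K$, and put $W=\int_0^T(1-t/T)\,\tilde A\circ\Phi_t\,dt$. Then $W$ is $C^2$ and, on $K$,
$$A+\langle\nabla W,F\rangle=A-\tilde A+\frac1T\int_0^T\tilde A\circ\Phi_t\,dt\ge2\lambda.$$

Let $\phi_r=r^{-m}\phi(\cdot/r)$ be an even mollifier supported in $B_r(0)$, and let $\zeta_r=\zeta*\phi_r$. On bounded sets,
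$$\zeta_r-\zeta=O(r^{1+\rho}),\qquad\partial_r\zeta_r=O(r^\rho),\qquad D^2\zeta_r=O(r^{\rho-1}).$$
For $\|y\|\le r$ we also have
$$\begin{aligned}\langle\nabla\zeta(x-y),F(x)\rangle&=A(x-y)\zeta(x-y)+\langle\nabla\zeta(x-y),F(x)-F(x-y)\rangle\\&=A(x-y)\zeta(x)+\langle\nabla\zeta(x),DF(x)y-A(x)y\rangle+O(r^{1+\rho}).\end{aligned}$$
The middle term in the last line is odd in $y$. Integrating against $\phi_r$ therefore gives
$$\langle\nabla\zeta_r,F\rangle=(A*\phi_r)\zeta_r+O(r^{1+\rho}).$$

Set $Z_r=e^W\zeta_r$ and $A_r=A*\phi_r+\langle\nabla W,F\rangle$, and take $O$ small. The lower bound on $\|\nabla Z_r\|$ holds because $\langle\nabla\zeta_r,e\rangle=1$ and $\zeta_r$ is small on $O$. □

### Proof of theorem 2.1

We follow the two-step scheme of Pemantle (1990): the process first gets some distance away from $S$, and then escapes.

The Lyapunov exponents are bounded, so $(G_\rho)$ holds for some $\rho\in(\alpha,1)$. Fix $K\in\mathcal K$ and a compact neighbourhood $\mathcal N\subset O$ of $K$ on which (2) holds. By proposition 3.1 it suffices to show that each event
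$$E_k=\{x_n\in\mathcal N\text{ for all }n\ge k\}$$
is null. Below, $n$ is large. If $x_n\in\mathcal N$ and $\gamma_{n+1}\le r^2$, then Taylor's formula and lemma 3.2 give
$$Z_r(x_{n+1})=(1+\gamma_{n+1}A_r(x_n))Z_r(x_n)+\gamma_{n+1}\langle\nabla Z_r(x_n),U_{n+1}\rangle+O(\gamma_{n+1}r^{1+\rho}).\tag{6}$$
Put $r_n=\sqrt{\gamma_{n+1}}$.

*Step 1: almost surely on $E_k$, $\limsup|Z_{r_n}(x_n)|/r_n=\infty$.*

When $x_n\in\mathcal N$, define $s_n$ and $h_{n+1}$ by
$$s_n=Z_{r_n}(x_n)/r_n^{1+\kappa},\qquad s_n+h_{n+1}=Z_{r_n}(x_{n+1})/r_n^{1+\kappa}.$$
By (4), $|h_{n+1}|\le Cr_n^{1-\kappa}\le1$. By (6),
$$h_{n+1}=\gamma_{n+1}A_{r_n}(x_n)s_n+r_n^{1-\kappa}\langle\nabla Z_{r_n}(x_n),U_{n+1}\rangle+O(\gamma_{n+1}r_n^{\rho-\kappa}).$$
If $|s_n|\le1$, then (2) gives $E(h_{n+1}^2|\mathcal F_n)\ge c\gamma_{n+1}$.

The function $\psi(s)=\sqrt{1+s^2}$ is convex, and uniformly convex on $[-2,2]$. Since $\rho>\kappa$,
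$$E(\psi(s_n+h_{n+1})-\psi(s_n)|\mathcal F_n)\ge\gamma_{n+1}\big(\lambda s_n\psi'(s_n)+c\mathbf 1_{\{|s_n|\le1\}}-Cr_n^{\rho-\kappa}\big)\ge c\gamma_{n+1}.$$

Let $\Delta_{n+1}=r_n^\kappa(\psi(s_n+h_{n+1})-\psi(s_n))$ if $x_n\in\mathcal N$, and $\Delta_{n+1}=0$ otherwise. These variables are bounded. On $E_k$ their conditional means are eventually at least $c\gamma_{n+1}^{1+\kappa/2}$, so they have infinite sum. A martingale with bounded increments almost surely does not tend to $-\infty$. Hence the partial sums of the $\Delta_n$ are unbounded above, almost surely on $E_k$.

It remains to account for the change of scale. By (4) and $r_{n+1}\le r_n$,
$$|Z_{r_{n+1}}|/r_{n+1}\ge|Z_{r_{n+1}}|/r_n\ge|Z_{r_n}|/r_n-C(r_n^\rho-r_{n+1}^\rho).$$
Let $Y_n=r_n^\kappa\psi(s_n)=(r_n^{2\kappa}+Z_{r_n}(x_n)^2/r_n^2)^{1/2}$. On $E_k$ we get
$$Y_{n+1}-Y_n\ge\Delta_{n+1}-(r_n^\kappa-r_{n+1}^\kappa)-C(r_n^\rho-r_{n+1}^\rho).$$
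The last two terms telescope. Thus $\limsup Y_n=\infty$, which proves step 1.

*Step 2: there is $R$ such that $P(E_k|\mathcal F_n)\le1/2$ whenever $n\ge k$ is large, $x_n\in\mathcal N$ and $|Z_{r_n}(x_n)|\ge Rr_n$.*

Keep $r=r_n$ fixed, and let $\ell$ be the first exit time from $\mathcal N$ after $n$. For $n\le j\le\ell$ put
$$\Pi_j=\prod_{i=n}^{j-1}(1+\gamma_{i+1}A_r(x_i)).$$
Since $\lambda\gamma_{i+1}/\Pi_{i+1}\le1/\Pi_i-1/\Pi_{i+1}$, we have $\sum_i\gamma_{i+1}/\Pi_{i+1}\le1/\lambda$. Also $\Pi_{i+1}$ is $\mathcal F_i$-measurable. By (6),
$$Z_r(x_j)/\Pi_j=Z_r(x_n)+M_j+O(r^{1+\rho}),$$
where $M$ is a martingale stopped at $\ell$, with $M_n=0$ and $E(M_j^2|\mathcal F_n)\le Cr^2$.

Take $R$ large. By Doob's inequality, with conditional probability at least $1/2$ we have $|Z_r(x_j)|\ge r\Pi_j$ for all $j\le\ell$. This forces $\ell<\infty$, because $Z_r$ is bounded and $\sum\gamma_i=\infty$. Step 2 follows.

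Finally, $P(E_k|\mathcal F_n)\to1$ almost surely on $E_k$. The two steps therefore give $P(E_k)=0$. □

### Proof of theorem 2.2

Let $1<\sigma<2$. Call a compact set $H$ a *$\sigma$-trap* if there are constants $T,c_0,C_0>0$, $q\in(0,1)$ and non-empty positively invariant sets $\mathcal A_{j_0}\subset\mathcal A_{j_0+1}\subset\cdots\subset H$ such that
$$B_{c_0q^{\sigma j}}(y)\subset\operatorname{conv}\big(\mathcal A_j\cap B_{C_0q^j}(y)\big)\qquad\text{for all }j\ge j_0,\ y\in\Phi_T(\mathcal A_j).\tag{7}$$

**Lemma 3.3.** *Let $F$ have bounded first and second derivatives, let $H$ be a $\sigma$-trap disjoint from $\mathcal E$, and let $\kappa>\sigma-1$. Then assertion (b) of theorem 2.2 holds for any $x_0\in\Phi_T(\mathcal A_{j_0})$.*

**Proof.** Let the $\xi_n$ be uniform on $\{-1,1\}^m$ and the $\varepsilon_n$ uniform on $\{-1,1\}$, all independent. Let $\{\mathcal F_n\}$ be their filtration. It consists of finite $\sigma$-fields, so the choices below raise no question of measurability. We take
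$$U_n=V_n+\gamma_n^{\kappa/2}\xi_n,$$
where $V_{n+1}$ will be $\varepsilon_{n+1}$ times an $\mathcal F_n$-measurable vector of norm at most $1$. Such a noise is centred and satisfies (2) with $c=1$.

Fix $\epsilon>0$ so small that
$$\sigma(\tfrac12+\epsilon)<\min\{1,\tfrac{1+\kappa}2-\epsilon\}.\tag{8}$$
Let $\tau_n=\gamma_1+\dots+\gamma_n$ and $n(k)=\min\{n:\tau_n\ge kT\}$. *Epoch $k$* runs from $n(k)$ to $n(k+1)$. Write $\bar\gamma=\bar\gamma_k=\gamma_{n(k)+1}$.

Since $\gamma_n/\gamma_{n+1}\le1+\gamma_n$, the steps in this epoch and the next lie in $[c\bar\gamma,\bar\gamma]$. The epoch has between $c/\bar\gamma$ and $C/\bar\gamma$ steps, and their sum is $T+O(\bar\gamma)$. Here and below, $n_0$ is large and constants do not depend on $k$ or $n_0$.

Let $j(k)$ be the least $j$ with $q^j\le\bar\gamma^{1/2+\epsilon}$, and put $r=q^{j(k)}$. Call epoch $k$ *good* if $x_{n(k)}$ is at distance less than $c_0r^\sigma$ from $\Phi_T(\mathcal A_{j(k)})$. Epoch $0$ is good. In an epoch that is not good we set $V_n=0$.

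*The noise in a good epoch.* By (7) and Carathéodory's theorem,
$$x_{n(k)}=\sum_{i=0}^mp^i_{n(k)}y^i,$$
where $p_{n(k)}$ is a probability vector and the $y^i\in\mathcal A_{j(k)}$ are within $Cr$ of one another. The points $y_n^i=\Phi_{\tau_n-\tau_{n(k)}}(y^i)$ lie in $H$ and stay within $Cr$ of one another during the epoch.

Let $h=c_1\bar\gamma/r$. If $p_n$ has at least two positive entries, let $i<i'$ be the first two such indices. Obtain $p_{n+1}$ by transferring the mass $\varepsilon_{n+1}\min\{h,p_n^i,p_n^{i'}\}$ from $i$ to $i'$. Otherwise put $p_{n+1}=p_n$. Define
$$V_{n+1}=\gamma_{n+1}^{-1}\sum_i(p^i_{n+1}-p^i_n)\,y^i_{n+1}.$$
This has the announced form, and $\|V_{n+1}\|\le Chr/\bar\gamma\le1$ for a small constant $c_1$.

*The weights reach a vertex.* The submartingale $\sum_i(p_n^i)^2$ is at most $1$, and it gains $2h^2$ in mean at each transfer of size $h$. A smaller transfer makes a weight vanish, permanently, with probability at least $1/2$. From any state, the expected number of steps needed to reach a vertex of the simplex is thus at most
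$$1/(2h^2)+2m\le C\bar\gamma^{2\epsilon-1}.$$
Apply Markov's inequality on successive blocks of twice this length. The probability that $p_{n(k+1)}$ is not a vertex is then at most $C\exp(-c\bar\gamma^{-2\epsilon})$.

*The process follows the barycentre.* Put $\bar y_n=\sum_ip_n^iy_n^i$. First-order terms cancel in a barycentre, so $\sum_ip_n^iF(y_n^i)=F(\bar y_n)+O(r^2)$. As $r^2\le\bar\gamma$,
$$\bar y_{n+1}-\bar y_n=\gamma_{n+1}\big(F(\bar y_n)+V_{n+1}+O(\bar\gamma)\big).$$
By the maximal Azuma–Hoeffding inequality, the partial sums of $\gamma_n^{1+\kappa/2}\xi_n$ over the epoch have norm at most $\bar\gamma^{(1+\kappa)/2-\epsilon}$, except with probability $C\exp(-c\bar\gamma^{-2\epsilon})$. Outside this event, the discrete Gronwall inequality and (8) give
$$\max_{n(k)\le n\le n(k+1)}\|x_n-\bar y_n\|\le C\big(\bar\gamma+\bar\gamma^{(1+\kappa)/2-\epsilon}\big)=o(r^\sigma).$$

Suppose neither exceptional event occurs. Then $x_n$ stays within $Cr$ of $H$ during the epoch. Moreover $x_{n(k+1)}=\Phi_T(y^i)+o(r^\sigma)$ for some $y^i\in\mathcal A_{j(k)}\subset\mathcal A_{j(k+1)}$. Since $q^{j(k+1)}\ge cr$, the next epoch is good.

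Thus $\operatorname{dist}(x_n,H)\to0$ outside an event of probability at most
$$C\sum_k\exp(-c\bar\gamma_k^{-2\epsilon})\le C\sum_{n>n_0}\exp(-cn^{2a\epsilon}),$$
which tends to $0$ as $n_0\to\infty$. □

We now show that a certain horseshoe gives a robust trap. Small perturbations can prescribe the symbolic future of a chaotic orbit (Hayes *et al* 1993). Here they must have mean zero, which is why convex hulls appear. The robust covering property (7) is in the spirit of the blenders of Bonatti and Díaz (1996).

Let
$$\mathcal D=\{(0,0),(1,1),(-1,1),(2,-1),(-2,-1)\},$$
and write its elements as $d=(d',d'')$. Their first coordinates are distinct, and $\operatorname{conv}\mathcal D\supset[-1,1]^2$.

Let $10\le N\le N'$ and $M=\operatorname{diag}(N,N')$. Let $\mathbb B$ be the closed ball of radius $3$ about $0$ in $\mathbb R^{m-3}$, and fix a unit vector $\omega_*\in\mathbb R^{m-3}$. Put $Q=[-3,3]^2$. The sets
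$$R_d=(d+M^{-1}[-4,4]^2)\times\mathbb B,\qquad d\in\mathcal D,$$
are disjoint subsets of $Q\times\mathbb B$.

A field has an *affine horseshoe with multipliers $N,N'$* if there is a hyperplane $\Sigma$, with affine coordinates $(w,\omega)\in\mathbb R^2\times\mathbb R^{m-3}$, such that the field is transverse to $\Sigma$ on $[-4,4]^2\times\mathbb B$ and
$$\Phi_1(w,\omega)=\big(M(w-d),\ d'\omega_*+\omega/10\big)\in\Sigma\qquad\text{on }R_d.\tag{9}$$

**Lemma 3.4.** *Let a smooth field $F_*$ have an affine horseshoe with $N'<N^\sigma$, where $1<\sigma<2$. Every field $F$ that is sufficiently $C^2$-close to $F_*$ has a $\sigma$-trap containing no equilibrium.*

**Proof.** We twice use the following fact, which is immediate from support functions.

(∗) If the convex hull of a set contains $B_{2\delta}(y)$, and each point of the set is moved by at most $\delta$, then the new convex hull contains $B_\delta(y)$.

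The flow of $F$ has a return map $f$ from $R=\bigcup_dR_d$ to $\Sigma$ which is $C^2$-close to (9), with return times in $[\frac12,2]$. The compact set $H=\bigcup_{0\le t\le2}\Phi_t(R)$ contains no equilibrium. Fix $q$ with $1/N<q$ and $N'<q^{-\sigma}$.

*Itineraries.* A point $y$ has *itinerary* $d_0,d_1,\dots$ if $f^k(y)\in R_{d_k}$ for all $k\ge0$. A *sheet* is the graph of a $C^2$ map $\varphi:Q\to\mathbb B$ with $\|D\varphi\|,\|D^2\varphi\|\le1$.

Given a sheet and a digit $d$, the $w$-component of $f(w,\varphi(w))$ is $C^2$-close to $M(w-d)$ on $d+M^{-1}[-4,4]^2$, uniformly in $\varphi$. It therefore has an inverse $g:Q\to Q$ which is $\epsilon$-close in $C^2$ to $w\mapsto d+M^{-1}w$. Here $\epsilon\to0$ as $F\to F_*$. In particular we may assume
$$\|Dg\|\le q,\qquad\|(Dg)^{-1}\|\le q^{-\sigma},\qquad\|D^2g\|\le\epsilon.\tag{10}$$
The part of the sheet above $g(Q)$ is sent by $f$ onto the graph of a map $C^2$-close to $d'\omega_*+(\varphi\circ g)/10$. This graph is again a sheet.

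Iterating along a sequence $d_0,d_1,\dots$ gives contractions $g_0,g_1,\dots$, where $g_k$ depends only on the initial sheet and on $d_0,\dots,d_k$. Each sheet thus contains exactly one point with a given itinerary. Its $w$-coordinate is $\lim_kg_0\circ\dots\circ g_k(0)$.

Two points with the same itinerary satisfy
$$\|w-\tilde w\|\le\|\omega-\tilde\omega\|.\tag{11}$$
Indeed, the opposite inequality would persist under $f$, with $\|w-\tilde w\|$ at least doubling each time.

Let $X_j$ be the set of points having an itinerary with $d_k=0$ for all $k>j$. These sets increase with $j$, and $f(X_j)\subset X_{j-1}\cap\{\|\omega\|\le5/2\}$ for $j\ge1$.

*Convex hulls in $\Sigma$.* Let $y=(w,\omega)\in f(X_j)$, with itinerary $d_0,\dots,d_{j-1},0,0,\dots$. On the horizontal sheet through $y$, let $(w_d,\omega)\in X_j$ be the point with itinerary $d_0,\dots,d_{j-1},d,0,\dots$. Then $w_0=w$, and
$$w_d=g_0\circ\dots\circ g_{j-1}(v_d)\qquad\text{with }\|v_d-d\|\le2\epsilon.$$

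We linearize this composition by the classical argument for pinched contractions (cf Sternberg 1957). Set $\delta_j=v_d-v_0$ and, for $k<j$,
$$\delta_k=g_k\circ\dots\circ g_{j-1}(v_d)-g_k\circ\dots\circ g_{j-1}(v_0).$$
Let $J_k$ be the derivative of $g_k$ at $g_{k+1}\circ\dots\circ g_{j-1}(v_0)$. By (10), $\|\delta_k\|\le Cq^{j-k}$ and $\delta_k=J_k\delta_{k+1}+O(\epsilon q^{2(j-k)})$. Since $\sigma<2$,
$$(J_0\cdots J_{j-1})^{-1}(w_d-w)=\delta_j+O\Big(\epsilon\sum_{i\ge1}q^{(2-\sigma)i}\Big)=d+O(\epsilon),$$
uniformly in $j$. Take $\epsilon$ small. By (∗) and (10), the convex hull of the $w_d$ contains the disc of radius $\delta=\frac12q^{\sigma j}$ about $w$. Also $\|w_d-w\|\le Cq^j$.

Now let $\|\hat w\|,\|\hat\omega\|\le\delta/4$. Let $(\tilde w,\omega+4\hat\omega)\in X_j$ have the same itinerary as $y$. By (11), $\|\tilde w-w\|\le\delta$. Hence
$$y+(\hat w,\hat\omega)=\tfrac14(\tilde w,\omega+4\hat\omega)+\tfrac34(w+v,\omega)\qquad\text{with }\|v\|\le\tfrac23\delta.$$
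So $\operatorname{conv}(X_j\cap B_{Cq^j}(y))$ contains the ball of radius $cq^{\sigma j}$ about $y$ in $\Sigma$.

*Convex hulls in $\mathbb R^m$.* Put $\mathcal A_j=\bigcup_{t\ge0}\Phi_t(X_j)\subset H$ and $T=3$. Every point of $\Phi_T(\mathcal A_j)$ equals $\Phi_t(y)$ for some $y\in f(X_j)$ and $t\in[1,5]$. The convex hull of
$$E=(X_j\cap B_{Cq^j}(y))\times\{t-q^j,t+q^j\}\subset\Sigma\times\mathbb R$$
contains a ball of radius $cq^{\sigma j}$ about $(y,t)$.

The map $(y',t')\mapsto\Phi_{t'}(y')$ sends $E$ into $\mathcal A_j$. It is $C^2$, with uniformly invertible derivative on $Q\times\mathbb B\times[0,6]$. On $E$ it differs from its affine approximation at $(y,t)$ by $O(q^{2j})=o(q^{\sigma j})$. Now (∗) gives (7) for all large $j$. □

To prove theorem 2.2, choose $\sigma$ with $1+\alpha<\sigma<\min\{2,1+\kappa\}$ and take $F_*$ from proposition 4.1 below. That proposition gives (a), and lemmas 3.4 and 3.3 give (b). The convolutions of $F_*$ with narrow Gaussians are real analytic. They tend to $F_*$ in the $C^2$ norm, because the derivatives of $F_*$ are bounded. □

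## 4. Cooperative systems with a horseshoe

Smale (1976) showed how to embed arbitrary dynamics in a competitive system, and hence in a cooperative one, by adding a sufficiently strong normal rate. We need a normal rate only slightly larger than $1+\alpha$ times the tangential one. To achieve this we separate the folding of the horseshoe, which has a fixed cost, from its stretching, which we align with the order cone.

**Proposition 4.1.** *Let $m\ge4$, $\alpha\ge0$ and $\sigma>1+\alpha$. There is a $C^\infty$ field $F_*$ on $\mathbb R^m$, with bounded derivatives of every positive order, which has an affine horseshoe with $N'<N^\sigma$. Every field sufficiently $C^2$-close to $F_*$ satisfies assertion (a) of theorem 2.2.*

The proof occupies the rest of this section.

### Coordinates

Write points as $(u,z)\in\mathbb R^{m-1}\times\mathbb R$, with $u=(\theta,\omega,s)\in\mathbb R\times\mathbb R^{m-3}\times\mathbb R$.

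Let $\Delta\subset\mathbb R^{m-1}$ be a simplex with vertices $v_1=(1,0,0)$ and $v_2,\dots,v_m$, where the last $m-1$ vertices lie in $\{\theta=-1\}$ and have barycentre $(-1,0,0)$. The origin is interior to $\Delta$. The projection $\pi$ onto the $\theta$-axis maps $\Delta$ into itself.

Let $l_i$ be the linear form equal to $1$ on the facet opposite $v_i$. The standard coordinates on $\mathbb R^m$ will be
$$x^i=z-l_i(u).$$
In them, $(v_j,1)$ is a positive multiple of the $j$th basis vector.

For a matrix $J$ acting on $\mathbb R^{m-1}$, put $\nu(J)=\max_{i\ne j}l_i(Jv_j)$. The function $\nu$ is sublinear, $|\nu(J)|\le C\|J\|$, $\nu(-\mathrm{Id})=-1$ and $\nu(\pi)\le1$. It has two uses.

First, along solutions of $\dot v=J(t)v$, the gauge $\max_il_i(v)$ grows at logarithmic rate at most $\nu(J(t))$. This holds because the $i$th facet is the convex hull of the $v_j$ with $j\ne i$.

Second, apply the Jacobian of a field $(\dot u,\dot z)$ to $(v_j,1)$. For $i\ne j$, the $x^i$-coordinate of the result is at least
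$$\partial_z\dot z-\nu(\partial_u\dot u)-C\big(\|\partial_u\dot z\|+\|\partial_z\dot u\|\big).\tag{12}$$
A positive lower bound on (12) therefore gives one on all off-diagonal entries of the Jacobian in the standard coordinates.

### The horseshoe

Embed the solid torus $\mathbb T=[-6,6]^{m-2}\times\mathbb R/\mathbb Z$ in $\mathbb R^{m-1}$ so that the part $0\le s\le\frac12$ is embedded by the identity. Fix a smooth $\varrho\ge0$ supported in $(-6,6)^{m-2}\times(\frac14,\frac12)$. We require that, over $[-5,5]^{m-2}$, it depends only on $s$ and has $\int\varrho\,ds=1$.

Given a small $\eta>0$, choose $N_0\ge10$ and a smooth function $k(\theta)$ such that $|k|\le\eta$, $-\eta\le k'\le1$ and
$$k(\theta)=\theta-d'\qquad\text{for }|\theta-d'|\le4/N_0,\ d\in\mathcal D.$$
The field $G_1=\varrho\,k(\theta)\,\partial_\theta$ has derivative $\varrho k'\pi+O(\eta)$. Hence
$$\nu(DG_1)\le\varrho+C_1\eta,$$
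with $C_1\ge1$ independent of $\eta$.

Next choose a smooth field $G_0$ on $\mathbb R^{m-1}$ with these properties:

- $G_0(u)=-u$ outside a compact set.
- On $\mathbb T$ it has $\dot s=1$. It equals $\partial_s$ near $\partial\mathbb T$ and for $0\le s\le\frac12$.
- On each cylinder $\{|\theta-d'|\le4/N_0\}\times\mathbb B$, its passage from $s=\frac12$ to $s=1$ is the map $(\theta,\omega)\mapsto(N_0(\theta-d'),\,d'\omega_*+\omega/10)$.

To obtain this passage, shrink the five cylinders about their centres, translate them along the paths $((1-t)d',td'\omega_*)$, and dilate them to their final shapes. They remain disjoint at each time, so cut-off functions extend their velocities to a smooth field.

For a large parameter $b$, put
$$G=G_0+bG_1,\qquad\beta_0=1+(1+\alpha)\big(\sup|\nu(DG_0)|+C_1\eta b\big),\qquad\beta=\beta_0+(1+\alpha)b\varrho.$$
Then, everywhere,
$$\beta\ge1+(1+\alpha)\max\{\nu(DG),0\}.\tag{13}$$

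Set $N=N_0e^b$ and $N'=e^{\beta_0+(1+\alpha)b}$. As $b\to\infty$,
$$\log N'/\log N\to(1+\alpha)(1+C_1\eta).$$
Fix $\eta$, and then $b$, so that $N\le N'<N^\sigma$.

Finally, take a smooth function $I(u)$ supported in $(-6,6)^{m-2}\times(0,\frac14)$ such that
$$\int_0^{1/4}e^{-\beta_0s}I(\theta,\omega,s)\,ds=-d''\qquad\text{for }|\theta-d'|\le\tfrac25,\ \omega\in\mathbb B,\ d\in\mathcal D.$$
For $\epsilon_0>0$, consider
$$\dot u=G(u),\qquad\dot z=\beta(u)z+\epsilon_0I(u).\tag{14}$$
Give $\Sigma=\{s=0\}$ the coordinates $w=(\theta,z/\epsilon_0)$ and $\omega$.

Start from $R_d$. In the first quarter of a turn, the input $I$ has the effect of replacing the initial value $z$ by $z-\epsilon_0d''$. In the second quarter, $\theta-d'$ is multiplied by $e^b$. In the remaining half, $G_0$ performs the passage above. Over the whole turn the linear term multiplies $z$ by $N'$.

The time-one map of (14) on $R_d$ is therefore (9). Along these orbit segments $|z|\le C\epsilon_0$, with $C$ independent of $\epsilon_0$.

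### A cooperative dissipative extension

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $0<\delta<\frac12$, let $\psi_\delta(z)=\int_0^z\chi(t/\delta)\,dt$. For a constant $\bar\beta\ge\sup\beta$, define $F_0$ by
$$\dot u=\chi(z)G(u)-(1-\chi(z))u,\qquad\dot z=\bar\beta z-(\bar\beta-\beta(u))\psi_\delta(z)+\epsilon_0I(u).$$
It coincides with (14) for $|z|\le\delta$. The terms of (12) behave as follows:

- $\nu(\partial_u\dot u)\le\beta-1$, by (13).
- $\partial_z\dot z\ge\beta$ everywhere, and $\partial_z\dot z=\bar\beta$ for $|z|\ge1$.
- $\partial_u\dot z=O(\delta+\epsilon_0)$, uniformly in $\bar\beta$.
- $\partial_z\dot u$ vanishes for $|z|\le1$, and is bounded uniformly in $\bar\beta$.

So (12) is at least $\frac12$ when $\delta$ and $\epsilon_0$ are small and $\bar\beta$ is large.

Decrease $\epsilon_0$ until $[-4,4]^2\times\mathbb B$ and the horseshoe segments lie in $\{|z|<\delta\}$, and $\epsilon_0\sup|I|<\delta$. Since $\beta\ge1$ and $|\psi_\delta(z)|\le|z|$, the field $F_0$ then satisfies
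$$z\dot z>0\qquad\text{for }|z|\ge\delta.\tag{15}$$

Let $h$ be smooth and non-decreasing, zero on $[-\ell,\ell]$ and of slope $2\bar\beta$ outside $[-\ell-1,\ell+1]$. In the standard coordinates put
$$F_*^i(x)=F_0^i(x)-h(x^i).$$
This leaves the off-diagonal entries unchanged. All derivatives of $F_*$ are bounded, and
$$F_*(u,z)=\big(-(1+2\bar\beta)u,\,-\bar\beta z\big)+O(1).\tag{16}$$

The quantity $\operatorname{osc}(u)=\max_ix^i-\min_ix^i$ is a norm of $u$. The terms $-h(x^i)$ cannot increase it. Under $F_*$ it therefore decays at least like $e^{-t}$ wherever the $u$-component of $F_0$ is $-u$. This is the case when $u$ is large, and when $|z|\ge2$.

Hence all compact invariant sets of $F_*$ lie in $\{\|u\|\le C_2\}$, with $C_2$ independent of $\ell$. Enlarge $C_2$ so that $\mathbb T\subset\{\|u\|\le C_2\}$. Then choose $\ell$ so large that $F_*=F_0$ on $\{\|u\|\le C_2+1,\ |z|\le3\}$. The affine horseshoe is retained.

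### The gap condition

Let $\mu$ be ergodic for $F_*$. By (15), no recurrent orbit meets $\{\delta\le|z|\le3\}$. There are two cases.

If $\mu$ is carried by $\{|z|<\delta\}$, the dynamics is (14). The $z$-axis is an invariant tangent direction with exponent $\int\beta\,d\mu$. The other exponents are those of $G$, and they are at most $\int\nu(DG)\,d\mu$. By (13), $\lambda_1=\int\beta\,d\mu$ and
$$(1+\alpha)\lambda_2(\mu)-\lambda_1(\mu)\le-1.\tag{17}$$

If $\mu$ is carried by $\{|z|>3\}$, the decay of $\operatorname{osc}(u)$ forces $u=0$. So $\mu$ is the point mass at an equilibrium $(0,z)$. There $\lambda_1=\bar\beta-h'(z)$ and $\lambda_2=-1-h'(z)<0$, so (17) holds again.

### Perturbations

Let $F$ be $C^2$-close to $F_*$. Its off-diagonal entries are positive, and it still has the form (16). So it satisfies hypothesis 1.1, and its invariant measures are carried by a fixed ball. The form (16) also makes the iterates (1) bounded whenever the noise is bounded and $\gamma_n\to0$. This gives hypothesis 1.2(a).

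It remains to check $(G_\alpha)$. With $\mathbf 1=(1,\dots,1)$, put
$$\Theta_t^F(x)=(1+\alpha)\log\|\wedge^2D\Phi_t(x)\|-(2+\alpha)\log\min_i\,(D\Phi_t(x)\mathbf 1)_i.$$
The matrices $D\Phi_t$ are positive for $t>0$, so $\Theta^F_t$ is subadditive. On the attractor, the entries of $D\Phi_t\mathbf 1$ are comparable to $\|D\Phi_t\|$ for $t\ge1$. For ergodic $\mu$, Kingman's theorem gives
$$\inf_{t>0}\frac1t\int\Theta_t^F\,d\mu=\lim_{t\to\infty}\frac1t\int\Theta_t^F\,d\mu=(1+\alpha)\lambda_2(\mu)-\lambda_1(\mu).$$

Suppose that fields $F_k\to F_*$ had ergodic measures $\mu_k$ for which this quantity is at least $-\frac12$. A weak limit point $\mu$ would be $F_*$-invariant and satisfy $t^{-1}\int\Theta_t^{F_*}d\mu\ge-\frac12$ for all $t$. By ergodic decomposition this contradicts (17). Thus $(G_\alpha)$ holds near $F_*$, and proposition 4.1 is proved. □
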